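\documentclass[11pt]{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]

\begin{document}

\title{A Short Proof of the Markov Property and the Stationary Distribution of the $M/M_D/2$ Queue}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The $M/M_D/2$ queue has Poisson arrivals and two servers whose service times are correlated through the Marshall--Olkin bivariate exponential distribution. Thapa and Zhao showed that its queueing process, which records the number of customers and which servers are busy, is a Markov chain, and they found its stationary distribution under the stability condition. In this paper, we give short proofs of both results. The Markov property and all transition rates come from one classical integral. The stationary equations are solved in three reversible steps, which give the formulas, their uniqueness, and the necessity and sufficiency of the stability condition together. No bivariate density, trial solution, drift criterion or matrix-analytic theory is needed.
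\end{abstract}

\section{Introduction}

\subsection{Motivations}

Servers that share equipment or suffer the same interruptions do not work independently. Thapa and Zhao~\cite{TZ} introduced the $M/M_D/2$ queue as a model for two such servers, in which a common shock can end both services at once. They proved that the queueing process is a Markov chain (their Theorem~1) and that, when the system is stable, it has an explicit stationary distribution with a geometric tail (their Theorem~2). The model is a dependent counterpart of the $M/M/2$ queue, so it is desirable to have a treatment as elementary as the textbook treatment of that queue.

\subsection{Literature review}

Marshall and Olkin~\cite{MO} introduced the service time distribution used here, together with its representation by three independent exponential clocks. Brigo, Mai and Scherer~\cite{BMS} characterized the multivariate distribution through Markov properties of its survival indicators.

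In \cite{TZ}, the queue is defined by these clocks, but the transition probabilities are computed state by state from the conditional densities and the singular part of the bivariate distribution. For the stationary distribution, the authors substitute a geometric trial solution, factor a cubic, solve three boundary equations, and check the result against a fourth.

The closest later work is by Bu, Thapa and Zhao~\cite{BTZ}, who treat $c$ servers. They define the queue through Poisson shock processes that are never restarted. The Marshall--Olkin law of the remaining service times is recovered from the strong Markov property, and their Theorem~3.1 gives a short proof that the queue is Markov. They establish stability by Foster's criterion and, for the converse, by a truncation argument (their Lemma~3.1). Their stationary analysis, which replaces a scalar consistency argument in a preliminary version, uses a quasi-birth-and-death process, its minimal rate matrix, and a finite boundary generator.

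The tools used below are classical. For competing exponential clocks, see Norris~\cite[Sections~2.3 and~2.6]{Norris}. For the balance of flow across a cut, see Kelly~\cite[Chapter~1]{Kelly}. Cuts also appear in \cite[Corollary~3.2]{BTZ}, where they give the boundary probabilities for homogeneous servers after the tail has been found.

\subsection{Main contributions in this paper}

The results proved here are known, and our contribution is a simpler route to them.

For the Markov property (Theorem~\ref{the:1}), we apply the standard competing-clocks argument to the clocks that define the model in \cite{TZ}. One integral replaces all the density calculations. Compared with \cite{BTZ}, the saving in this part is modest: the Markov property and the rates come from the same formula, and no Poisson shock processes have to be built and matched with the original model.

The larger simplification concerns the stationary distribution (Theorem~\ref{the:2}). Let $\pi_k$ be the stationary probability of $k$ customers. For a suitable $r$, the cut equations show that $|\pi_{k+1}-r\pi_k|$ is non-decreasing in $k\ge1$. It also tends to zero, so it vanishes. Only two linear equations then remain. This makes unnecessary both the trial solution and consistency check of \cite{TZ}, and the separate stability proof and matrix-analytic theory of \cite{BTZ}.

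\subsection{Organization of the paper}

Section~\ref{sec:2} recalls the service time distribution and computes the integral we need. Section~\ref{sec:3} describes the model and proves the Markov property. Section~\ref{sec:4} solves the stationary equations, and Section~\ref{sec:5} contains concluding remarks.

\section{Bivariate dependent service times}\label{sec:2}

Throughout the paper,
\begin{equation}\label{eq:par}
\lambda>0,\quad \mu_1,\mu_2,\mu_{12}\ge0,\quad \mu_i+\mu_{12}>0\ \ (i=1,2),\quad 0\le p\le1,\quad q=1-p .
\end{equation}
Let $T_1,T_2,T_{12}$ be independent exponential random variables, called \emph{clocks}, with rates $\mu_1,\mu_2,\mu_{12}$. A clock of rate zero never rings and is ignored. The times $S_i=\min(T_i,T_{12})$ satisfy
\[
\Pr(S_1>x,\ S_2>y)=e^{-\mu_1x-\mu_2y-\mu_{12}\max(x,y)},\qquad x,y\ge0 .
\]
This is the Marshall--Olkin bivariate exponential distribution (MO-BVED) of \cite{MO}. Although $S_1$ and $S_2$ can coincide, two clocks almost surely never ring together. We therefore keep track of the clocks.

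Consider finitely many independent exponential clocks $E_j$ with rates $\nu_j>0$ and total rate $\nu$. Suppose that clock $J$ rings first, at time $\tau$. For $t\ge0$ and $s_k\ge0$, conditioning on $E_j$ gives
\begin{align}
&\Pr(J=j,\ \tau>t,\ E_k-\tau>s_k\text{ for all }k\ne j)\notag\\
&\qquad=\int_t^\infty\nu_je^{-\nu_ju}\prod_{k\ne j}e^{-\nu_k(u+s_k)}\,du
=\frac{\nu_j}{\nu}\,e^{-\nu t}\prod_{k\ne j}e^{-\nu_ks_k}.\label{eq:race}
\end{align}
In particular, given $(J,\tau)$, the remaining times of the other clocks are again independent and exponential with their original rates.

\section{The $M/M_D/2$ model}\label{sec:3}

We use the model of \cite[Sections~2.1 and~3]{TZ}. There are two servers and an unlimited waiting room, and no server idles while a customer waits. The system evolves as follows.
\begin{itemize}
\item Arrivals are Poisson with rate $\lambda$. That is, a customer arrives when an exponential clock of rate $\lambda$ rings, and a new such clock is then started.
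\item A service beginning at server $i$ starts a new clock $T_i$. It shares the running clock $T_{12}$, or starts one if there is none. The service ends when $T_i$ or $T_{12}$ rings. A service clock is discarded once all services using it have ended.
\item A customer who enters service when both servers are free tosses a coin, and takes server~1 with probability $p$ and server~2 with probability $q$.
\end{itemize}
Every new clock or coin, including each clock running at time $0$, is independent of the initial state and of all others drawn so far. The queueing process $X(t)$ is right-continuous and takes values in
\begin{equation}\label{eq:S}
S=\{0,(1,0),(0,1),2,3,\ldots\}.
\end{equation}
An integer state is the number of customers present. In state $(1,0)$ the only customer is at server~1, and in state $(0,1)$ at server~2.

The rules give the following table of next states. A dash means that the clock is not running, and $*$ means $(1,0)$ with probability $p$ and $(0,1)$ with probability $q$.
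\begin{equation}\label{eq:table}
\begin{array}{c|cccc}
\text{state}&\text{arrival }(\lambda)&T_1\ (\mu_1)&T_2\ (\mu_2)&T_{12}\ (\mu_{12})\\ \hline
0&*&-&-&-\\
(1,0)&2&0&-&0\\
(0,1)&2&-&0&0\\
2&3&(0,1)&(1,0)&0\\
3&4&2&2&*\\
k\ge4&k+1&k-1&k-1&k-2
\end{array}
\end{equation}

\subsection{Markov chain}

Like \cite{TZ}, we use the jump-and-holding-time definition of a Markov chain \cite[Section~2.6]{Norris}. Let $Q=(q_{xy})$ be a rate matrix whose exit rates $\theta_x=-q_{xx}$ are positive and bounded. A jump process is a Markov chain with rate matrix $Q$ if, for every $n\ge0$, given its path up to the $n$th jump and with $x$ the state reached,
\begin{equation}\label{eq:def}
\Pr(\text{next holding time}>t,\ \text{next state}=y)=\frac{q_{xy}}{\theta_x}\,e^{-\theta_xt},\qquad y\ne x,\ t\ge0.
\end{equation}
Bounded exit rates exclude explosion \cite[Theorem~2.7.1]{Norris}.

\begin{theorem}[{\cite[Theorem~1]{TZ}}]\label{the:1}
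Under \eqref{eq:par}, $\{X(t):t\ge0\}$ is a continuous-time Markov chain. With the states ordered as in \eqref{eq:S}, its rate matrix is
\[
Q=\begin{bmatrix}
-\lambda&p\lambda&q\lambda\\
\mu_1+\mu_{12}&-\theta_{(1,0)}&0&\lambda\\
\mu_2+\mu_{12}&0&-\theta_{(0,1)}&\lambda\\
\mu_{12}&\mu_2&\mu_1&-\theta&\lambda\\
&p\mu_{12}&q\mu_{12}&\mu_1+\mu_2&-\theta&\lambda\\
&&&\mu_{12}&\mu_1+\mu_2&-\theta&\lambda\\
&&&&\ddots&\ddots&\ddots&\ddots
\end{bmatrix},
\]
where $\theta_{(1,0)}=\lambda+\mu_1+\mu_{12}$, $\theta_{(0,1)}=\lambda+\mu_2+\mu_{12}$ and $\theta=\lambda+\mu_1+\mu_2+\mu_{12}$.
\end{theorem}

\begin{proof}
Every ring changes the state, so the rings are exactly the jumps of $X$. Condition on the history up to the $n$th ring: the initial state, the times and identities of the rings, and the coins tossed. We claim that the remaining times of the running clocks are independent and exponential with their original rates. This holds for $n=0$. It passes from $n$ to $n+1$ by \eqref{eq:race}, because the history determines which clocks are kept, and new clocks and coins are independent of everything before them.

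By the claim and \eqref{eq:race} with all $s_k=0$, the next ring comes from clock $j$ and takes longer than $t$ with conditional probability $(\nu_j/\theta_x)e^{-\theta_xt}$. Here $\nu_j$ is the rate of clock $j$, and $\theta_x$ is the total rate of the clocks running in the current state $x$. Summing over $j$ gives \eqref{eq:def} with
\[
q_{xy}=\sum_j\nu_j\Pr(\text{a ring of clock $j$ sends $x$ to $y$}).
\]
By table \eqref{eq:table}, these are the entries of $Q$.
\end{proof}

\begin{remark}
The claim shows that after each jump, given the past, the remaining service times have the MO-BVED (or its marginal, if one server is busy) and are independent of the time to the next arrival. Theorem~\ref{the:1} also holds if this property is taken as the definition of the service mechanism. Indeed, the left side of \eqref{eq:def} depends only on the joint law of these remaining times and the coin.
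\end{remark}

\subsection{Homogeneous servers}

\begin{corollary}\label{cor:1}
If $\mu_1=\mu_2=\mu$, the number of customers is a Markov chain. Its rates are $\lambda$ for $k\to k+1$ $(k\ge0)$, $\mu+\mu_{12}$ for $1\to0$, and, when $k\ge2$, $2\mu$ for $k\to k-1$ and $\mu_{12}$ for $k\to k-2$.
\end{corollary}

\begin{proof}
There are no jumps between $(1,0)$ and $(0,1)$, and they have the same rates to every other state. Hence \eqref{eq:def} still holds after they are merged.
\end{proof}

\section{Stationary distribution of the $M/M_D/2$ queue}\label{sec:4}

Since $Q$ is bounded, the stationary distributions are the probability vectors satisfying $\pi Q=0$. We find all absolutely summable solutions $\pi$ of this equation, without assuming stability.

Write $\pi_1=\pi_{(1,0)}+\pi_{(0,1)}$ and $\sigma=\mu_1+\mu_2+\mu_{12}$, and let $r$ be the positive root of
\begin{equation}\label{eq:r}
\mu_{12}r^2+\sigma r=\lambda .
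\end{equation}
The left side increases strictly from $0$ to $\infty$ on $r\ge0$. So this root exists and is unique, and $r<1$ exactly when $\lambda<\mu_1+\mu_2+2\mu_{12}$.

\paragraph{Step 1: Cut equations.}
For $k\ge1$, add the entries of $\pi Q$ over the states with at most $k$ customers. Transitions within this finite set cancel. What is left is the flow into the set minus the flow out of it, namely $\sigma\pi_{k+1}+\mu_{12}\pi_{k+2}-\lambda\pi_k$. In the order \eqref{eq:S}, these are all the partial sums of $\pi Q$ from the third onwards. Hence $\pi Q=0$ if and only if the first two entries and these sums vanish:
\begin{align}
\lambda\pi_0&=(\mu_1+\mu_{12})\pi_{(1,0)}+(\mu_2+\mu_{12})\pi_{(0,1)}+\mu_{12}\pi_2,\label{eq:b0}\\
(\lambda+\mu_1+\mu_{12})\pi_{(1,0)}&=p\lambda\pi_0+\mu_2\pi_2+p\mu_{12}\pi_3,\label{eq:b1}\\
\lambda\pi_k&=\sigma\pi_{k+1}+\mu_{12}\pi_{k+2},\qquad k\ge1.\label{eq:cut}
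\end{align}

\paragraph{Step 2: Geometric tail.}
Put $d_k=\pi_{k+1}-r\pi_k$. Since $\lambda=(\sigma+\mu_{12}r)r$, equation \eqref{eq:cut} reads
\[
(\sigma+\mu_{12}r)\,d_k=-\mu_{12}\,d_{k+1},\qquad k\ge1 .
\]
As $\sigma+\mu_{12}r>\mu_{12}\ge0$, this gives $|d_1|\le|d_2|\le\cdots$. But $d_k\to0$ by summability, so every $d_k$ is zero. Conversely, $d_k\equiv0$ satisfies the equation. Thus \eqref{eq:cut} is equivalent to
\begin{equation}\label{eq:geo}
\pi_k=\pi_1r^{k-1},\qquad k\ge1 .
\end{equation}

\paragraph{Step 3: Boundary probabilities.}
Substitute \eqref{eq:b0} into \eqref{eq:b1}, and use \eqref{eq:geo} and $\pi_{(0,1)}=\pi_1-\pi_{(1,0)}$. The result is $B\pi_{(1,0)}=A_1\pi_1$, where
\begin{equation}\label{eq:BA}
B=\lambda+\mu_{12}+q\mu_1+p\mu_2,\qquad
A_1=\mu_2r+p\bigl[\mu_2+\mu_{12}(1+r+r^2)\bigr].
\end{equation}
Define also
\begin{equation}\label{eq:AP}
\begin{aligned}
A_2&=\mu_1r+q\bigl[\mu_1+\mu_{12}(1+r+r^2)\bigr],\\
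P&=\mu_1A_1+\mu_2A_2+\mu_{12}(1+r)B .
\end{aligned}
\end{equation}
By \eqref{eq:r}, $A_1+A_2=B$. So, given \eqref{eq:geo}, equations \eqref{eq:b0} and \eqref{eq:b1} are equivalent to
\begin{equation}\label{eq:bdry}
\pi_{(1,0)}=\frac{A_1}{B}\,\pi_1,\qquad
\pi_{(0,1)}=\frac{A_2}{B}\,\pi_1,\qquad
\pi_0=\frac{P}{\lambda B}\,\pi_1 .
\end{equation}

We have shown that a summable vector solves $\pi Q=0$ if and only if it satisfies \eqref{eq:geo} and \eqref{eq:bdry}. If $r\ge1$, summability forces $\pi_1=0$ and hence $\pi=0$. If $r<1$, the solutions are the multiples of one non-zero summable vector, which is non-negative by \eqref{eq:BA} and \eqref{eq:AP}. Writing $\pi_1=Cr$ and normalizing proves the following theorem.

\begin{theorem}[{\cite[Theorem~2 and Corollary~4.1]{TZ}}]\label{the:2}
Under \eqref{eq:par}, the $M/M_D/2$ queue has a stationary distribution if and only if $\lambda<\mu_1+\mu_2+2\mu_{12}$. In that case the distribution is unique, and
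\[
\pi_0=\frac{CrP}{\lambda B},\qquad
\pi_{(1,0)}=\frac{CrA_1}{B},\qquad
\pi_{(0,1)}=\frac{CrA_2}{B},\qquad
\pi_k=Cr^k\quad(k\ge2),
\]
where $r$ is the positive root of \eqref{eq:r}, the constants $B,A_1,A_2,P$ are given in \eqref{eq:BA} and \eqref{eq:AP}, and
\[
C=\left[\frac{rP}{\lambda B}+\frac{r}{1-r}\right]^{-1}.
\]
\end{theorem}

\begin{remark}
These are the formulas of \cite{TZ} in symmetric notation. For $\mu_{12}>0$, the root is $r=(-\sigma+\sqrt{\sigma^2+4\lambda\mu_{12}})/(2\mu_{12})$. The constant $B$ is the same as theirs, and their $A$ is
\[
A_2=B-A_1=\lambda+q\mu_1+\mu_{12}-\mu_2r-p\mu_{12}(1+r+r^2).
\]
To compare $P$, put $h=\mu_2+\mu_{12}+\mu_{12}r$, so that $P=hB+(\mu_1-\mu_2)A_1$. Inserting $B=\lambda+\mu_1+\mu_{12}-p(\mu_1-\mu_2)$ and $A_1=ph+\mu_2r+p\mu_{12}r^2$ gives
\[
P=(\mu_2+\mu_{12}+\mu_{12}r)(\lambda+\mu_1+\mu_{12})+(\mu_1-\mu_2)(\mu_2r+p\mu_{12}r^2).
\]
Multiplying out yields the thirteen terms of their $P(r)$. The case $\mu_{12}=0$ of independent servers is included in Theorem~\ref{the:2}, with $r=\lambda/(\mu_1+\mu_2)$, and needs no passage to the limit.
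\end{remark}

\begin{corollary}
If $\lambda<\mu_1+\mu_2+2\mu_{12}$, the stationary mean number of customers present is $Cr/(1-r)^2$, and the mean number waiting is $Cr^3/(1-r)^2$.
\end{corollary}

\begin{proof}
These are the sums $\sum_{k\ge1}kCr^k$ and $\sum_{k\ge3}(k-2)Cr^k$.
\end{proof}

\subsection{Homogeneous servers}

\begin{corollary}
If $\mu_1=\mu_2=\mu$ and $\lambda<2(\mu+\mu_{12})$, the stationary distribution of the number of customers is
\[
\pi_0=\frac{Cr\,[\mu+\mu_{12}(1+r)]}{\lambda},\qquad \pi_k=Cr^k\quad(k\ge1).
\]
\end{corollary}

\begin{proof}
Since $A_1+A_2=B$, we have $P/B=\mu+\mu_{12}(1+r)$ in Theorem~\ref{the:2}.
\end{proof}

\section{Concluding remarks}\label{sec:5}

Simultaneous departures prevent the $M/M_D/2$ queue from being a birth-and-death process, but the two elementary tools for such processes still suffice. Competing clocks give the rate matrix, and cuts give the stationary distribution.

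The argument for the tail is not special to two servers. In the $M/M_D/c$ queue of \cite{BTZ}, let $b_j$ be the rate at which $j$ or more customers leave together when all servers are busy, so that $b_1\ge\cdots\ge b_c\ge0$ and $b_1>0$. Suppose that a stationary distribution exists, and let $\pi_k$ be the probability of $k$ customers. The cut equations are $\lambda\pi_k=\sum_{j=1}^cb_j\pi_{k+j}$ for $k\ge c-1$. Let $r>0$ solve $\sum_jb_jr^j=\lambda$, which is equation (3.31) of \cite{BTZ}, and put
\[
d_k=\pi_{k+1}-r\pi_k,\qquad g_j=\sum_{i=j+1}^{c}b_ir^{i-j-1}.
\]
Then $g_0\ge g_1\ge\cdots\ge g_c=0$. Since $rg_0=\lambda$ and $g_{j-1}-rg_j=b_j$, the cut equations read $\sum_{j=0}^{c-1}g_jd_{k+j}=0$. Subtracting consecutive equations, as in the usual proof of the Enestr\"om--Kakeya theorem, gives
\[
d_k=\sum_{j=1}^c\frac{g_{j-1}-g_j}{g_0}\,d_{k+j},\qquad k\ge c-1 .
\]
So each of these $d_k$ is an average of later ones. If they were not all zero, then, as $d_k\to0$, there would be a last index at which $|d_k|$ is largest, and the identity would fail there. Hence $\pi_{k+1}=r\pi_k$ for $k\ge c-1$. This recovers the geometric tail found in \cite{BTZ} without matrix-analytic theory. For existence and the boundary probabilities when $c>2$, we refer to that paper.

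\end{document}
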